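\documentclass[conference,onecolumn,a4paper]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage[cmex10]{amsmath}
\usepackage{amssymb}
\allowdisplaybreaks

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tE}{\widetilde{\mathbb{E}}}
\newcommand{\tP}{\widetilde{\mathbb{P}}}
\newcommand{\cS}{\mathcal{S}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\let\leq\leqslant
\let\geq\geqslant

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\begin{document}

\title{\textit{What does Information Miss?} Guessing Moments vs.\ Rényi Entropy for Noisy Leakages}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Arikan's inequalities determine the $\rho$th guessing moment of an $M$-ary secret from its Rényi-Arimoto entropy of order $1/(1+\rho)$, up to a loss factor $(1+\log M)^\rho$. We study the worst case of this loss over all leakage functions, when a uniform secret leaks through $n$ nonadaptive samples with independent noise.
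For Gaussian noise its exact order is $\min(\sqrt n,\log M)^\rho$ if $\rho\neq1$, but $\sqrt{\min(n,\log M)}$ for guessing entropy ($\rho=1$), where we also find the best constant for each $n$.
For any additive noise with density $O((1+|z|)^{-\gamma})$, $\gamma>2$, the loss on guessing entropy is $O(\sqrt n)$ whatever the size of the secret.
For channels with finitely many inputs, the worst loss over all $M$ has order $1$, $n^{\rho/2}$ or $n^\rho$, and an explicit criterion tells which. This trichotomy is proved for every such channel when $\rho=1$, and for every $\rho>0$ when likelihood ratios are bounded.
The main tool is a variance bound for the tilted posterior that requires no assumption on the leakage function.
\end{abstract}

\section{Introduction}

\emph{Guessing entropy} $G(X|Y)$~\cite{massey} is the mean number of candidates that an optimal attacker tests before finding a secret $X\in\{1,\ldots,M\}$, given some leakage $Y$. Together with the \emph{guessing moments} $G_\rho(X|Y)$, it measures the work that remains after a side-channel attack. Since the candidates for a full key cannot be enumerated, evaluators often replace these quantities by an entropy~\cite{choudary,tanasescu}. The justification is Arikan's theorem~\cite{arikan}: for $\alpha=\frac1{1+\rho}$,
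\begin{equation}\label{eq:arikan}
1\leq \frac{\exp(\rho H_\alpha(X|Y))}{G_\rho(X|Y)}\leq (1+\log M)^\rho ,
\end{equation}
where $H_\alpha(X|Y)$ is the Rényi-Arimoto conditional entropy. We call the ratio in~\eqref{eq:arikan} the \emph{loss}.

Several works have refined~\eqref{eq:arikan}. Boztaş~\cite{boztas} and Sason and Verdú~\cite{sason} improved its constants. Rioul~\cite{rioul} obtained bounds free of $M$, at the price of taking $\alpha>\frac1{1+\rho}$. Béguinot and Rioul~\cite{beguinot} found the optimal lower bound on $G_\rho$ given $H_\alpha$ and $M$. For unrestricted leakage, none of these can remove the logarithm, because a posterior proportional to $i^{-1-\rho}$ has loss $(\sum_{i\leq M}1/i)^\rho$. Recent applications accordingly still carry it~\cite{tavakoli,kotukh}.

Physical leakage, however, consists of noisy samples of some function of the secret. Béguinot and Rioul showed that in the noiseless random probing model $H_{1/2}$ determines $G$ exactly, and they asked for sharper bounds in additive noise models $Y=f(X)+Z$~\cite[Conclusion]{beguinot}. If the coordinates of $f(X)$ are i.i.d., classical estimates in the style of Bahadur and Rao~\cite{bahadur} give a loss of order $n^{\rho/2}$ for $n$ samples. But these coordinates are all computed from the same key, and may depend on each other in any way. The question is whether such dependence can produce the extremal posterior above.

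In this paper, we maximize the loss over \emph{all} functions $f$ of a uniform secret. For Gaussian noise we find its exact order for all $n$, $M$ and $\rho$ (Theorems~\ref{th:G} and~\ref{th:gauss}). For general additive noise under a tail condition we remove the dependence on $M$, with the optimal order $\sqrt n$ for guessing entropy (Theorem~\ref{th:add}). For channels with finitely many inputs, assuming $\rho=1$ or bounded likelihood ratios, we show that dependence is either harmless or squares the loss, and we decide which (Theorem~\ref{th:finite}). For harmless channels with bounded likelihood ratios, this gives the exact prefactor in Arikan's converse for channel codes (Corollary~\ref{cor:codes}).

\section{Notations}

Logarithms are natural. We fix $\rho>0$ and put $r=1+\rho$ and $\alpha=1/r$. The secret $X$ is uniform on $\{1,\ldots,M\}$, $M\geq2$. A channel $W$ with input alphabet $\cS$ is given by densities $W(y|s)$ with respect to a measure $\nu$. A \emph{leakage function} is any map $f:\{1,\ldots,M\}\to\cS^n$, and $Y=(Y_1,\ldots,Y_n)$ is the output of $n$ independent uses of $W$ with input $f(X)$. For additive noise with density $p$, we have $\cS=\R$ and $W(y|s)=p(y-s)$.

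For a pmf $p_1\geq\cdots\geq p_M$ let $G_\rho(p)=\sum_i i^\rho p_i$ and $\|p\|_\alpha=(\sum_ip_i^\alpha)^{1/\alpha}$. As in~\cite{beguinot}, we write $G=G_1$ and
\[
G_\rho(X|Y)\triangleq\E_Y G_\rho(p_{X|Y}),\qquad
K_\alpha(X|Y)\triangleq\E_Y\|p_{X|Y}\|_\alpha=\exp(\rho H_\alpha(X|Y)).
\]
The worst losses of the channel are
\begin{equation}
\Lambda_\rho(n,M)\triangleq\sup_f\frac{K_\alpha(X|Y)}{G_\rho(X|Y)},\qquad
\Lambda_\rho(n)\triangleq\sup_M\Lambda_\rho(n,M).
\end{equation}
Both are at least $1$. They are nondecreasing in $n$, since $f$ can be padded with constant coordinates. Upper bounds on the loss remain valid if $f$ depends on public data independent of $X$, such as plaintexts, because $G_\rho$ and $K_\alpha$ are then averages over these data.

Put $u=W^\alpha$, and $u(y|s)=\prod_iu(y_i|s_i)$ for vectors. For a probability measure $\mu$ on $\cS^n$ define
\[
F(y)\triangleq\int u(y|s)\,\mu(ds),\qquad k(\mu)\triangleq\int F^r\,d\nu^n\in(0,1].
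\]
If $\mu$ is the law of $f(X)$, then $K_\alpha(X|Y)=M^\rho k(\mu)$. The \emph{tilted law} of $(S,Y)$ is
\begin{equation}
\tP(ds,dy)\triangleq k(\mu)^{-1}F(y)^\rho\,u(y|s)\,\mu(ds)\,\nu^n(dy).
\end{equation}
This is Gallager's tilting~\cite{gallager}, which also governs large deviations of guesswork~\cite{beirami,girish}. All conditional variances and covariances refer to $\tP$. With $\ell_i=\log u(Y_i|S_i)$ and $L=\sum_i\ell_i$, set
\[
V(\mu)\triangleq\tE\Var(L|Y),\qquad
\beta(y)\triangleq\sup_t\tP(t\leq L\leq t+1\,|\,Y=y),\qquad
\varepsilon(\mu)\triangleq\tE\,\beta(Y)^\rho .
\]
The letters $c,C$ denote positive constants that may change from line to line. These, and the constants implied by $\asymp$, may depend on $\rho$ and $W$, but never on $n$, $M$ or $f$.

\section{Worst Loss of $G_\rho(X|Y)$ vs.\ $H_\alpha(X|Y)$}

\subsection{$G$ vs.\ $H_{1/2}$ under Gaussian Noise}

Let $Q$ be the standard Gaussian tail function, and let $w_n=\frac2\pi\int_0^{\pi/2}\sin^n\theta\,d\theta$.

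\begin{theorem}\label{th:G}
Let $Y=f(X)+Z$ with $Z\sim\mathcal N(0,\sigma^2I_n)$, and write $K=K_{1/2}(X|Y)$. Then
\begin{align}
2G(X|Y)-1&\geq w_nK,\label{eq:wallis}\\
G(X|Y)&\geq1+(M-1)\,Q\Bigl(\sqrt{2\log\tfrac{M-1}{K-1}}\Bigr).\label{eq:simplex}
\end{align}
Equality holds in~\eqref{eq:simplex} when the values of $f$ form a regular simplex. The constant in~\eqref{eq:wallis} is optimal, and $\Lambda_1(n)=2/w_n$. Thus $\Lambda_1(1)=\pi$, $\Lambda_1(2)=4$ and $\Lambda_1(n)\sim\sqrt{2\pi n}$.
\end{theorem}

\begin{IEEEproof}
Guessing entropy is a sum over pairs of candidates, a fact exploited in~\cite{zhang}. Indeed $\sum_{i,j}\min(p_i,p_j)=2G(p)-1$. With $d_{xx'}=|f(x)-f(x')|$, integrating over $y$ gives
\[
2G(X|Y)-1=\frac1M\sum_{x,x'}2Q\Bigl(\frac{d_{xx'}}{2\sigma}\Bigr),\qquad
K=K(\sigma)=\frac1M\sum_{x,x'}e^{-d_{xx'}^2/8\sigma^2}.
\]
Craig's formula~\cite{craig}, $Q(t)=\frac1\pi\int_0^{\pi/2}e^{-t^2/2\sin^2\theta}d\theta$ for $t\geq0$, yields
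\begin{equation}\label{eq:craig}
2G(X|Y)-1=\frac2\pi\int_0^{\pi/2}K(\sigma\sin\theta)\,d\theta .
\end{equation}
Up to a factor independent of $\sigma$, the quantity $\sigma^{-n}K(\sigma)$ is the squared $L^2$ norm of the density of $f(X)+\sqrt2Z$. This norm does not increase under convolution with a probability density. Hence $K(\sigma\sin\theta)\geq K\sin^n\theta$, which proves~\eqref{eq:wallis}.

Let $b=\frac{K-1}{M-1}$. Jensen's inequality over the pairs $x\neq x'$ gives $K(\sigma\sin\theta)\geq1+(M-1)b^{1/\sin^2\theta}$, with equality if all distances are equal. Inserting this in~\eqref{eq:craig} and using Craig's formula again proves~\eqref{eq:simplex}.

By~\eqref{eq:wallis}, $\Lambda_1(n)\leq2/w_n$. Conversely, let $f$ enumerate $h\mathbb Z^n\cap[0,R]^n$, and let $R\to\infty$ and then $h\to0$. Then $h^n(2G-1)$ tends to $\int2Q(|z|/2\sigma)\,dz$ and $h^nK$ tends to $\int e^{-|z|^2/8\sigma^2}dz$. By Craig's formula these integrals have ratio $w_n$. Since $G\to\infty$, we get $K/G\to2/w_n$.
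\end{IEEEproof}

\begin{remark}
For small leakage $\Delta=\log M-H_{1/2}(X|Y)$, inequality~\eqref{eq:simplex} bounds the guessing advantage $\frac{M+1}2-G(X|Y)$ by $\sqrt{M(M-1)\Delta/\pi}$ to first order. The bound of~\cite[Cor.~1]{beguinot} for unrestricted leakage is $\sqrt{(M^2-1)\Delta/3}$.
\end{remark}

\subsection{$G_\rho$ vs.\ $H_\alpha$ under Gaussian Noise}

Other moments are not sums over pairs, and their dependence on $M$ turns out to be different.

\begin{theorem}\label{th:gauss}
Under Gaussian noise of any variance, for all $\rho>0$, $n$, $M$ and $f$,
\begin{equation}\label{eq:gauss}
G_\rho(X|Y)\geq\Bigl[2\pi e\Bigl(1+\frac{(1+\rho)(2+\rho)}4\,n\Bigr)\Bigr]^{-\rho/2}\exp(\rho H_\alpha(X|Y)).
\end{equation}
Moreover, with constants depending only on $\rho$,
\begin{equation}\label{eq:order}
\Lambda_\rho(n,M)\asymp
\begin{cases}
\min(\sqrt n,\log M)^\rho&\text{if }\rho\neq1,\\
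\min(\sqrt n,\sqrt{\log M})&\text{if }\rho=1.
\end{cases}
\end{equation}
\end{theorem}

We first give three elementary lemmas, valid for every channel. They reduce the problem to the spread of $L$ given $Y$. The first is a maximum entropy argument in the tradition of~\cite{massey,rioul}, and the second is random coding.

\begin{lemma}\label{lem:var}
If $\mu$ is the law of $f(X)$, then $K_\alpha(X|Y)\leq\bigl(2\pi e(1+V(\mu))\bigr)^{\rho/2}G_\rho(X|Y)$.
\end{lemma}

\begin{IEEEproof}
Fix $y$, let $p_1\geq\cdots\geq p_M$ be the posterior, and let $q_i\propto p_i^\alpha$ be its escort pmf. Then $p_i=\|p\|_\alpha q_i^r$ and $\|p\|_\alpha P_Y(dy)=K_\alpha(X|Y)\,\tP(dy)$. Therefore
\[
G_\rho(X|Y)=K_\alpha(X|Y)\;\tE\sum\nolimits_i i^\rho q_i^r .
\]
Draw $I\sim q$ and add an independent standard exponential variable to $-\log q_I$. The sum has variance $1+\Var(L|Y=y)$ and density $g(t)=e^{-t}N(t)$, where $N(t)=\#\{i:q_i\geq e^{-t}\}$. Since $N^r\leq r\sum_{i\leq N}i^\rho$,
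\[
\sum\nolimits_ii^\rho q_i^r\geq\int g^r\geq\exp\Bigl(\rho\int g\log g\Bigr)\geq\bigl(2\pi e(1+\Var(L|Y=y))\bigr)^{-\rho/2}.
\]
The last two steps are Jensen's inequality and the Gaussian maximum entropy bound. The right side is convex in the variance, so averaging over $y$ concludes.
\end{IEEEproof}

\begin{lemma}\label{lem:random}
For every $M$ and every probability measure $\mu$ on $\cS^n$, with constants depending only on $\rho$,
\[
\inf_fG_\rho(X|Y)\leq C\bigl(1+M^\rho k(\mu)\varepsilon(\mu)\bigr),\qquad
\Lambda_\rho(n,M)\geq c\min\bigl(\varepsilon(\mu)^{-1},M^\rho k(\mu)\bigr).
\]
\end{lemma}

\begin{IEEEproof}
Draw $f(1),\ldots,f(M)$ independently from $\mu$. By convexity of $t^r$, $\E_fK_\alpha(X|Y)\geq M^\rho k(\mu)$.

Given $f(X)=s$ and $Y=y$, the rank of $X$ is at most $1+B$, where $B$ is binomial with parameters $M-1$ and $\eta=\mu\{s':u(y|s')\geq u(y|s)\}$. The $j$th factorial moment of $B$ is at most $(M\eta)^j$. Hence $\E(1+B)^\rho\leq C(1+M\eta)^\rho$, first for integer $\rho$ and then for all $\rho$ by Jensen's inequality. Splitting the set that defines $\eta$ according to the integer part of $\log\frac{u(y|s')}{u(y|s)}$ gives
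\[
u(y|s)\,\eta\leq F(y)\beta(y)\sum\nolimits_{j\geq0}e^{-j}\leq2F(y)\beta(y).
\]
As $W=u^{1+\rho}$, it follows that $\E\eta^\rho=\iint u\,(u\eta)^\rho\,d\mu\,d\nu^n\leq2^\rho k(\mu)\varepsilon(\mu)$. Thus $\E_fG_\rho\leq C(1+M^\rho k(\mu)\varepsilon(\mu))$. This is the first claim, and the second follows from $\E_fK_\alpha\leq\Lambda_\rho(n,M)\,\E_fG_\rho$.
\end{IEEEproof}

\begin{lemma}\label{lem:iid}
Let $a$ be a finitely supported pmf on $\cS$. Suppose it charges two inputs whose output densities are positive and distinct on a set of positive measure. Then $\varepsilon(a^{\otimes n})\leq Cn^{-\rho/2}$, where $C$ may depend on $a$.
\end{lemma}

\begin{IEEEproof}
Under $\tP$ the pairs $(S_i,Y_i)$ are i.i.d. On some set of outputs of positive probability, $\ell_i$ has conditional variance at least $c$ and conditional third absolute central moment at most $C$. Except with probability $Ce^{-cn}$, at least $cn$ of the $Y_i$ lie in this set. By the Berry--Esseen theorem, the sum of the corresponding $\ell_i$ then falls in any unit interval with conditional probability at most $C/\sqrt n$. Adding the other, conditionally independent, terms preserves this bound.
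\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{th:gauss}]
Rescale so that the noise has variance $1/r$. Then $u(y|s)\propto e^{-|y-s|^2/2}$.

\emph{Upper bounds.} Let $\mu$ be the law of $f(X)$. Put $v=S-Y$, $m=\tE[v|Y]$ and $\Sigma=\Cov(v|Y)$. Differentiation gives $\nabla\log F=m$ and $\nabla^2\log F=\Sigma-I$. Given $S=s$, the tilted density of $Y$ is proportional to $\varphi(y)=u(y|s)F(y)^\rho$, and
\[
\nabla\log\varphi=v+\rho m,\qquad\nabla^2\log\varphi=\rho\Sigma-rI .
\]
We now contract $y$ towards $s$. By a change of variables, $\int(1-t)^n\varphi(y+t(s-y))\,dy$ does not depend on $t<1$. We may differentiate under the integral, since $\varphi$ has Gaussian decay, $m$ has linear growth and $\Sigma$ is bounded. At $t=0$, the first two derivatives of the logarithm of the integrand are
\[
\delta=|v|^2+\rho\,m\cdot v-n,\qquad\delta'=\rho\,v^{\mathsf T}\Sigma v-r|v|^2-n .
\]
Hence $\tE\delta=0$ and $\tE(\delta^2+\delta')=0$. The first identity reads $\tE|v|^2+\rho\,\tE|m|^2=n$. The second then gives
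\begin{equation}\label{eq:dilation}
\tE\delta^2+\rho\,\tE\,v^{\mathsf T}\Sigma v=n+r\,\tE|v|^2\leq(1+r)n .
\end{equation}
Since $\Sigma$ is positive semidefinite, $\tE[v^{\mathsf T}\Sigma v|Y]\geq m^{\mathsf T}\Sigma m=\Var(m\cdot v|Y)$. Also $-2L=\delta-\rho\,m\cdot v$ up to an additive constant. Using $(a-\rho b)^2\leq r(a^2+\rho b^2)$ and~\eqref{eq:dilation},
\[
4V(\mu)\leq r\bigl(\tE\delta^2+\rho\,\tE\Var(m\cdot v|Y)\bigr)\leq r(1+r)n .
\]
Lemma~\ref{lem:var} gives~\eqref{eq:gauss}. With~\eqref{eq:arikan}, this is the upper bound in~\eqref{eq:order} for $\rho\neq1$. For $\rho=1$, the loss is at most $2$ if $K\leq2$. If $K>2$, then~\eqref{eq:simplex} and $Q(t)\geq ce^{-t^2/2}/(1+t)$ give $G\geq c(K-1)/(1+\sqrt{2\log M})$, which completes the upper bound.

\emph{Lower bounds.} Recall that $\Lambda_\rho(n,M)$ is at least $1$ and nondecreasing in $n$. It therefore suffices to prove $\Lambda_\rho(n,M)\geq cn^{\rho/2}$ for large $n$, provided that $\log M\geq Cn$ if $\rho=1$, or $\log M\geq C\sqrt n$ if $\rho\neq1$. The case $\rho=1$ follows from Lemmas~\ref{lem:random} and~\ref{lem:iid}, since $k(a^{\otimes n})=k(a)^n$.

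For $\rho\neq1$ we mix faint signals of different energies. Let $h=n^{-1/2}\leq\frac14$ and $\theta\in[h,2h]$. The input law $\mathcal N(0,\frac\theta{1-\theta}I)$ has
\[
F_\theta(y)=u(y|0)\,(1-\theta)^{n/2}e^{\theta|y|^2/2}
\]
and tilted posterior $\mathcal N(\theta y,\theta I)$. Let $\mu$ be the mixture of these laws with density in $\theta$ proportional to $(1-\theta)^{-n/2}e^{-\theta n/2r}$. The average $\Omega$ of this function over $[h,2h]$ is at most $e^{2\sqrt n}$. With $D=h(|y|^2-n/r)$,
\[
F(y)=\frac{u(y|0)}{\Omega}\,\Psi(y),\qquad\Psi=\frac1h\int_h^{2h}e^{\theta D/2h}\,d\theta\leq e^{|D|}.
\]
Write $\E_0$ for expectation under pure noise $\mathcal N(0,I/r)$. There $D$ is distributed as $(\chi_n^2-n)/(r\sqrt n)$, so it is centered and each of its exponential moments stays bounded as $n\to\infty$. Jensen's inequality gives $\E_0\Psi^r\geq1$. Consequently $k(\mu)\geq e^{-2r\sqrt n}$, and the tilted law of $Y$ has density at most $e^{r|D|}$ with respect to pure noise.

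Given $Y=y$, we have $S=\theta y+\sqrt\theta\,\zeta$, where $\zeta\sim\mathcal N(0,I)$ is independent of $\theta$, and $\theta$ has density at most $e^{|D|/2}/h$. Up to a constant, $-2L$ equals $A(\theta)=|(1-\theta)y-\sqrt\theta\,\zeta|^2$, and
\[
A'(\theta)=|\zeta|^2-2(1-\theta)|y|^2-(\theta^{-1/2}-3\theta^{1/2})\,y\cdot\zeta .
\]
Let $\mathcal E$ be the event that $|y|^2-n/r$, $|\zeta|^2-n$ and $y\cdot\zeta$ are all at most $n^{2/3}$ in absolute value. On $\mathcal E$, uniformly in $\theta$,
\[
A'(\theta)=(1-2/r)\,n+O(n^{11/12}).
\]
Since $r\neq2$, the function $A$ is monotone with $|A'|\geq cn$. Thus $L$ lies in a given unit interval only for $\theta$ in an interval of length at most $C/n$. This shows that
\[
\beta(y)\leq Ce^{|D|/2}/\sqrt n+\mathbb P(\mathcal E^c\,|\,y).
\]
Under pure noise, $\mathbb P(\mathcal E^c)\leq Ce^{-cn^{1/3}}$ by Bernstein's inequality. Applying Cauchy--Schwarz to the second term, we obtain $\varepsilon(\mu)\leq\E_0[e^{r|D|}\beta^\rho]\leq Cn^{-\rho/2}$. Lemma~\ref{lem:random} now gives $\Lambda_\rho(n,M)\geq c\min(n^{\rho/2},M^\rho e^{-2r\sqrt n})$, as required.
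\end{IEEEproof}

\begin{remark}
Bounds linear in $n$ on the variance of the log-density are known for log-concave laws~\cite{fradelizi}. Here the posterior may be supported on any finite set. Its covariance is controlled by the factor $F^\rho$, which contributes the nonnegative term $\rho\,v^{\mathsf T}\Sigma v$ to~\eqref{eq:dilation}.
\end{remark}

\subsection{$G_\rho$ vs.\ $H_\alpha$ under General Additive Noise}

\begin{theorem}\label{th:add}
Let the noise samples be i.i.d.\ with a density $p(z)\leq C(1+|z|)^{-\gamma}$ on $\R$. If $\gamma>1+\rho$, then $\Lambda_\rho(n)\leq Cn^\rho$. If $\gamma>2$, then for all $M$ and $f$,
\begin{equation}\label{eq:add}
G(X|Y)\geq\frac c{\sqrt n}\exp H_{1/2}(X|Y),
\end{equation}
and $\Lambda_1(n)\asymp\sqrt n$ unless $p$ is a.e.\ constant on $\{p>0\}$.
\end{theorem}

\begin{IEEEproof}
Write $u(z)=p(z)^\alpha$. Choose $1<\gamma'<\gamma/r$ and put $\omega(z)=(1+|z|)^{-\gamma'}$. The functions $u$, $u|\log u|$ and $u\log^2u$ are at most $C\omega$. From $\omega(z-t)\geq\omega(z)\omega(t)$ we get $\omega*u\geq c\,\omega$, and so $u\log^2u\leq C\,\omega*u$. Let $\mu$ be the law of $f(X)$, and let $*_i$ denote convolution in the $i$th coordinate. The inequalities of Hölder and Young give
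\[
\tE\ell_i^2\leq\frac C{k(\mu)}\int F^\rho\,(\omega*_iF)\leq C\|\omega\|_1 .
\]
Hence $V(\mu)\leq Cn^2$, and Lemma~\ref{lem:var} proves the first claim.

Now let $\rho=1$. For $i\neq j$, let $F_i$ and $F_{ij}$ be obtained from $F$ on replacing $u$ by $u\log u$ in coordinate $i$, respectively in coordinates $i$ and $j$. With the inner product of $L^2(\nu^n)$,
\begin{equation}\label{eq:cov}
k(\mu)\,\tE\Cov(\ell_i,\ell_j|Y)=\langle F_{ij},F\rangle-\langle F_i,F_j\rangle .
\end{equation}
Take unitary Fourier transforms. Put $g_i=\widehat{u\log u}(\xi_i)/\hat u(\xi_i)$, and $g_i=0$ where $\hat u(\xi_i)=0$. Both Plancherel integrands in~\eqref{eq:cov} vanish where $\hat u(\xi_i)\hat u(\xi_j)=0$. The right side of~\eqref{eq:cov} is therefore
\[
\operatorname{Re}\int|\hat F|^2g_i(g_j-\bar g_j)=-2\int|\hat F|^2\operatorname{Im}g_i\operatorname{Im}g_j .
\]
Since $(\sum_i\operatorname{Im}g_i)^2\geq0$, the sum over $i\neq j$ is at most
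\[
2\sum\nolimits_i\|\hat Fg_i\|_2^2\leq2\sum\nolimits_i\|F_i\|_2^2\leq2k(\mu)\sum\nolimits_i\tE\ell_i^2 .
\]
Thus $V(\mu)\leq Cn$, and~\eqref{eq:add} follows from Lemma~\ref{lem:var}.

If $p$ is not a.e.\ constant on $\{p>0\}$, Fubini's theorem provides a shift $t$ such that $p(y)$ and $p(y-t)$ are positive and distinct on a set of positive measure. Lemmas~\ref{lem:random} and~\ref{lem:iid} then give $\Lambda_1(n)\geq c\sqrt n$.
\end{IEEEproof}

\begin{example}[Cauchy Noise]
The condition $\gamma>2$ cannot be relaxed to $\gamma=2$. Take Cauchy noise, $n=1$ and $f(x)=x$. Two translates of $p$ at distance $d\geq2$ satisfy $\int\sqrt{pp'}\geq c(\log d)/d$ and $\int\min(p,p')\leq C/d$. Summing over pairs gives $K_{1/2}\geq c\log^2M$ and $G\leq C\log M$. Hence $\Lambda_1(1)=\infty$.
\end{example}

\subsection{$G_\rho$ vs.\ $H_\alpha$ for Finitely Many Leakage Levels}

Let $\cS$ be finite, with an arbitrary output alphabet. Following~\cite{altug}, call $W$ \emph{singular} if, for almost every $y$, the nonzero values of $W(y|\cdot)$ coincide. Erasure channels, which model random probing, are singular. Say that $W$ has \emph{bounded likelihood ratios} if $W(y|s)\leq CW(y|s')$ for all $y,s,s'$. For $a\in\R^{\cS}$ define
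\[
Ua\triangleq\sum\nolimits_sa_s\,u(\cdot|s),\qquad\dot Ua\triangleq\sum\nolimits_sa_s\,u(\cdot|s)\log u(\cdot|s),
\]
where $0\log0=0$. Call $W$ \emph{$\rho$-regular} if
\begin{equation}\label{eq:regular}
\int(Ua)^\rho\;\dot Uv\;d\nu=0\qquad\text{whenever }a\geq0\text{ and }Uv=0\text{ a.e.}
\end{equation}
This condition does not depend on the choice of $\nu$. It holds for singular channels, and whenever the functions $W(\cdot|s)^\alpha$ are linearly independent.

\begin{theorem}\label{th:finite}
Let $\cS$ be finite, and assume that $\rho=1$ or that $W$ has bounded likelihood ratios. Then
\begin{equation}
\Lambda_\rho(n)\asymp
\begin{cases}
1&\text{if $W$ is singular},\\
n^{\rho/2}&\text{if $W$ is nonsingular and $\rho$-regular},\\
n^{\rho}&\text{if $W$ is not $\rho$-regular}.
\end{cases}
\end{equation}
The assumption on $\rho$ or on the likelihood ratios is used only for the upper bound in the middle case.
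\end{theorem}

Contractions are not available on a general output alphabet. The next lemma replaces them by exchanges of single coordinates, in the spirit of discrete Bochner identities~\cite{boudou}.

\begin{lemma}[Decorrelation under Tilting]\label{lem:decor}
Let $\nu$ be a probability measure, let $c\leq u\leq C$, and let $\kappa(y,b)$ be a bounded measurable function of two outputs. Put
\[
R_i(b)=\frac{u(b|S_i)}{u(Y_i|S_i)},\qquad T_i=\int\kappa(Y_i,b)R_i(b)\,\nu(db).
\]
Then $\tE\Var(\sum_iT_i\,|\,Y)\leq C'n$, where $C'$ depends neither on $n$ nor on $\mu$.
\end{lemma}

\begin{IEEEproof}
For $i\neq j$, let $F_{00}=F(y)$. Let $F_{10}$, $F_{01}$ and $F_{11}$ be the values of $F$ after replacing $y_i$ by $b$, $y_j$ by $b'$, and both. Set
\[
\lambda_i=\frac{F_{10}}{F_{00}},\qquad\lambda_j=\frac{F_{01}}{F_{00}},\qquad t=t_{ij}=\frac{F_{11}F_{00}}{F_{10}F_{01}} .
\]
These ratios stay in a fixed compact subset of $(0,\infty)$. We have $\lambda_i=\tE[R_i(b)|Y=y]$ and
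\begin{equation}\label{eq:covR}
\Cov(R_i(b),R_j(b')\,|\,Y=y)=\lambda_i\lambda_j(t-1).
\end{equation}
For $\theta\in\{1,r\}$, consider the bounded functions
\[
\delta_i(y)=\int\bigl[\kappa(y_i,b)\lambda_i^\theta-\kappa(b,y_i)\lambda_i^{r-\theta}\bigr]\nu(db).
\]
Expand $\int F^r\delta_i\delta_j\,d\nu^n$ into four terms. Exchange the integration variables $y_i$ and $b$ in the terms containing $\kappa(b,y_i)$, and do likewise for $y_j$ and $b'$. The integrand becomes $\kappa(y_i,b)\kappa(y_j,b')$ times
\[
F_{00}^{r-2\theta}(F_{10}F_{01})^\theta-2F_{00}^{r-\theta}F_{11}^\theta+F_{11}^{2\theta-r}(F_{10}F_{01})^{r-\theta}
=F_{00}^r(\lambda_i\lambda_j)^\theta\bigl(1-2t^\theta+t^{2\theta-r}\bigr).
\]
Below, $\iint$ denotes integration with respect to $\nu(db)\nu(db')$. From $\tE(\sum_i\delta_i)^2\geq0$ we obtain
\begin{equation}\label{eq:bochner}
\sum_{i\neq j}\tE\iint\kappa(Y_i,b)\kappa(Y_j,b')(\lambda_i\lambda_j)^\theta\bigl(2t^\theta-1-t^{2\theta-r}\bigr)\leq\sum_i\tE\delta_i^2\leq Cn .
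\end{equation}

First apply~\eqref{eq:bochner} with $\theta=r$ and with $\kappa$ replaced by $1$. The last factor is $t^r-1$, which is at least $r(t-1)+c(t-1)^2$ because $r>1$. The variables $B_i=\int\lambda_i^\rho R_i(b)\,\nu(db)$ are bounded, and by~\eqref{eq:covR},
\[
\sum_{i\neq j}\iint(\lambda_i\lambda_j)^r(t-1)=\sum_{i\neq j}\Cov(B_i,B_j|Y)\geq-\sum_i\Var(B_i|Y)\geq-Cn .
\]
The quadratic terms must therefore satisfy
\begin{equation}\label{eq:square}
\sum_{i\neq j}\tE\iint(t_{ij}-1)^2\leq Cn .
\end{equation}

Next apply~\eqref{eq:bochner} with $\theta=1$ and the given $\kappa$. The last factor is now $r(t-1)+O((t-1)^2)$. By~\eqref{eq:square} the remainders contribute $O(n)$, so~\eqref{eq:covR} gives $\sum_{i\neq j}\tE\Cov(T_i,T_j|Y)\leq Cn$. The $n$ diagonal terms are bounded.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{th:finite}]
If $W$ is singular, then $V(\mu)=0$ and Lemma~\ref{lem:var} applies. Assume from now on that $W$ is nonsingular. Lemmas~\ref{lem:random} and~\ref{lem:iid} give $\Lambda_\rho(n)\geq cn^{\rho/2}$.

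Take for $\nu$ the average of the output laws. Then $u$ is bounded and $\max_su(y|s)\geq1$. With the other coordinates fixed, $y_i\mapsto F(y)$ has the form $Ua$ with $a\geq0$. For such $a$ we have $\|Ua\|_r\geq\int Ua\,d\nu\geq c\sum_sa_s$. As $u\log^2u$ is bounded, this gives
\[
\int(Ua)^\rho\sum\nolimits_sa_s\,u\log^2u\;d\nu\leq C\int(Ua)^r\,d\nu .
\]
Hence $\tE\ell_i^2\leq C$ for every $\mu$. It follows that $V(\mu)\leq Cn^2$ and $\Lambda_\rho(n)\leq Cn^\rho$.

\emph{Regular channels.} By Lemma~\ref{lem:var}, it suffices to prove $V(\mu)\leq Cn$. View $U$ as a map into $L^2(\nu)$, and let $\Pi$ be the orthogonal projection of $\R^{\cS}$ onto $\ker U$. With ${}^+$ denoting the pseudoinverse,
\begin{equation}\label{eq:split}
\dot U=AU+\dot U\Pi,\qquad A=\dot U(U^*U)^+U^* .
\end{equation}
Here $A$ is an integral operator with a bounded kernel $\kappa$.

Suppose that likelihood ratios are bounded, so that $u\geq c$. Applying~\eqref{eq:split} to the basis vector $e_{S_i}$ gives $\ell_i=T_i+N_i$, where $T_i$ is as in Lemma~\ref{lem:decor} and $N_i=(\dot U\Pi e_{S_i})(Y_i)/u(Y_i|S_i)$ is bounded. Given $S$ and $(Y_j)_{j\neq i}$, the mean of $N_i$ is proportional to $\int(Ua)^\rho\,\dot U\Pi e_{S_i}\,d\nu$ for some $a\geq0$. It vanishes by~\eqref{eq:regular}. Thus $\tE N_iN_j=0$ for $i\neq j$, and $\tE(\sum_iN_i)^2\leq Cn$. Together with Lemma~\ref{lem:decor}, this gives $V(\mu)\leq Cn$.

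Suppose instead that $\rho=1$. Then~\eqref{eq:regular} and~\eqref{eq:split} give $U^*\dot U=U^*AU$. In~\eqref{eq:cov}, each factor $\dot U$ is paired with $U$ in the same coordinate, so it may be replaced by $AU$. Let $A_i$ denote $A$ acting on coordinate $i$, and put $J_i=A_i-A_i^*$. Operators on distinct coordinates commute, so~\eqref{eq:cov} equals
\[
\langle A_iA_jF,F\rangle-\langle A_iF,A_jF\rangle=-\tfrac12\langle J_iF,J_jF\rangle .
\]
The sum over $i\neq j$ is at most $\frac12\sum_i\|J_iF\|_2^2\leq Cn\,k(\mu)$. Again $V(\mu)\leq Cn$.

\emph{Other channels.} Let $a$ and $v$ violate~\eqref{eq:regular}. By continuity in $a$ and scaling of $v$, we may assume that $a$ and $a'=a+v$ have positive entries. Take
\[
\mu\propto\sum_{j=1}^n a'^{\otimes j}\otimes a^{\otimes(n-j)} .
\]
Since $Ua'=Ua$, every term contributes the same function $\prod_iUa(y_i)$ to $F$. Under $\tP$, the $Y_i$ are therefore i.i.d.\ with density proportional to $(Ua)^r$, and the index $j$ is uniform and independent of $Y$. Given $(Y,j)$, the $\ell_i$ are independent and their sum has mean
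\[
m_j=m_0+\sum_{i\leq j}\frac{\dot Uv(Y_i)}{Ua(Y_i)},
\]
where $m_0$ depends only on $Y$. As $Ua\geq\min_sa_s$, the summands are bounded, and so are the conditional third absolute moments of the $\ell_i$. The summands have mean $d\neq0$, by the choice of $a$ and $v$. As in Lemma~\ref{lem:iid}, outside an event of probability $Ce^{-cn}$, the variance of $L$ given $(Y,j)$ lies in $[cn,Cn]$ for all $j$.

We use the nonuniform Berry--Esseen theorem of Bikelis (see~\cite{chen}). It states that for independent centered $\zeta_i$ of total variance $\sigma^2$, the distribution function of $\sigma^{-1}\sum_i\zeta_i$ at $x$ differs from the standard normal one by at most $C\sigma^{-3}(1+|x|)^{-3}\sum_i\E|\zeta_i|^3$. Outside the exceptional event, it gives
\[
\tP(t\leq L\leq t+1\,|\,Y,j)\leq\frac C{\sqrt n}\Bigl(1+\frac{|t-m_j|}{\sqrt n}\Bigr)^{-3}.
\]
Let $\Xi=n^{-1/2}\max_j|m_j-m_0-jd|$. Averaging over $j$,
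\[
\beta(Y)\leq\frac{C(1+\Xi)^3}{n^{3/2}}\sup_t\sum_{j=1}^n\Bigl(1+\frac{|t-jd|}{\sqrt n}\Bigr)^{-3}\leq\frac{C(1+\Xi)^3}n .
\]
By Hoeffding's maximal inequality, each moment of $\Xi$ is bounded uniformly in $n$. Hence $\varepsilon(\mu)\leq Cn^{-\rho}$, and Lemma~\ref{lem:random} gives $\Lambda_\rho(n)\geq cn^\rho$.
\end{IEEEproof}

Arikan derived~\eqref{eq:arikan} in order to bound the work of sequential decoders. For a code $f$ of length $n$ it gives $G_\rho\geq(1+\log M)^{-\rho}M^\rho e^{-nE_0(\rho)}$, where $e^{-E_0(\rho)}$ is the minimum of $k(a)$ over pmfs $a$ on $\cS$. For regular channels with bounded likelihood ratios we can now give the exact order, at all rates.

\begin{corollary}\label{cor:codes}
Let $\cS$ be finite, and let $W$ be nonsingular and $\rho$-regular, with bounded likelihood ratios. Uniformly in $n$ and $M$,
\[
\min_fG_\rho(X|Y)\asymp1+n^{-\rho/2}M^\rho e^{-nE_0(\rho)} .
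\]
\end{corollary}

\begin{IEEEproof}
For $a\geq0$ we have $\int(Ua)^r\,d\nu\geq e^{-E_0(\rho)}(\sum_sa_s)^r$. Applied to one coordinate at a time, this gives Gallager's bound $k(\mu)\geq e^{-nE_0(\rho)}$~\cite{gallager}. The lower bound follows from Theorem~\ref{th:finite} and $G_\rho\geq1$.

A minimizing pmf $a$ has $k(a)<1$ by strict convexity of $t^r$. It therefore charges two inputs with different output laws, and Lemma~\ref{lem:iid} applies because likelihood ratios are bounded. Lemma~\ref{lem:random} with $\mu=a^{\otimes n}$ gives the upper bound.
\end{IEEEproof}

\begin{example}[A Binary Probe]
Let three inputs produce the output $0$, a fair coin flip, and the output $1$. With the counting measure, $v=(1,-2^\alpha,1)$ satisfies $Uv=0$, and $\dot Uv=\alpha\log2$ at both outputs. Hence $\Lambda_\rho(n)\asymp n^\rho$ for every $\rho$. In particular,~\eqref{eq:add} does not extend to all memoryless channels.
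\end{example}

\begin{example}[Noise on a Finite Abelian Group]
Here $U$, $U^*$ and $\dot U$ are convolutions. They commute, and $\ker U=\ker U^*$. Thus $U^*\dot Uv=0$ on $\ker U$, so the channel is $1$-regular and $\Lambda_1(n)\leq C\sqrt n$. Other moments behave differently. Given $\rho\neq1$, take the noise pmf on $\mathbb Z_4$ proportional to $(3^r,2^r,1,2^r)$, with $v=(1,-1,1,-1)$ and $a=(1,0,0,0)$. Then $Uv=0$, while the integral in~\eqref{eq:regular} is proportional to $(3^\rho+1-2\cdot2^\rho)\log\frac{27}{16}\neq0$. Hence $\Lambda_\rho(n)\asymp n^\rho$.
\end{example}

\subsection{Application to the Hamming Weight Model}

Consider a $128$-bit key and one Hamming weight sample per byte, under Gaussian noise. Arikan's bound on the loss of guessing entropy is about $89.7$. Theorem~\ref{th:G} gives $2/w_{16}\approx10.2$. This value holds at every noise level, and it remains valid if each of the sixteen samples depends on the whole key in an arbitrary way.

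Now keep a finite set of at least two leakage levels, such as $\{0,\ldots,8\}$, and let $\log p$ be Lipschitz. This includes Laplace, logistic and Student noise. Likelihood ratios are then bounded. The translates of $u=p^\alpha\in L^r(\R)$ are also linearly independent. Indeed, a linear relation would confine the distribution $\hat u$ to the zero set of a trigonometric polynomial, which is discrete. The convolution of $u$ with any band-limited Schwartz function would then be an exponential polynomial in $L^r$, hence zero, forcing $u=0$. Theorem~\ref{th:finite} therefore gives $\Lambda_\rho(n)\asymp n^{\rho/2}$ for every $\rho>0$, and Corollary~\ref{cor:codes} applies.

\section{Conclusion}

For a uniform secret under Gaussian noise, Rényi-Arimoto entropy determines every guessing moment within a factor $O(n^{\rho/2})$, whatever the leakage function and the size of the secret. For guessing entropy the same holds under any additive noise with density $O((1+|z|)^{-\gamma})$, $\gamma>2$. With finitely many leakage levels, and with $\rho=1$ or bounded likelihood ratios, condition~\eqref{eq:regular} is necessary and sufficient for such a bound.

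One case of the classification remains open. For $\rho\neq1$ and a nonsingular $\rho$-regular channel with unbounded likelihood ratios, we have shown in general only that $cn^{\rho/2}\leq\Lambda_\rho(n)\leq Cn^\rho$. Adaptively chosen plaintexts, and masks shared between samples, also fall outside our model.

\end{document}
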